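# Exponential Weights with a Large Step Size Can Be Chaotic on an Open Set in Symmetric, Identical-interest $3\times3$ Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Acharya, Lakshmikanthan, Ziani and Muthukumar proved last-iterate convergence of exponential weights in symmetric $2\times2$ games, in most cases for every constant step size. They asked whether this extends to more actions. We show that the guarantee for arbitrary step sizes fails with three actions, even when both players receive the same payoff and null sets of initializations are ignored.

For every sufficiently large step size, we construct symmetric, identical-interest $3\times3$ games with an attracting cycle, and others with a chaotic attractor. The games depend on the step size and lie near one explicit integer matrix. On an open set of initializations, the two players' strategies approach each other exponentially fast but do not converge. In the chaotic games, almost every such trajectory equidistributes according to a measure of positive entropy. Duplicating actions raises the probability of this behavior, under a uniformly random initialization, to $1-e^{-cn}$ in $n\times n$ games with $n$ large.

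The proof shows that eight rounds of learning, suitably rescaled, approximate the Hénon family. It then applies the known theory of Hénon-like maps.

## 1. Introduction

When two agents learn by playing a game repeatedly, one would like their day-to-day strategies to settle at a Nash equilibrium. Conflicting interests can prevent this, as in Rock–Paper–Scissors. Games of identical interest are a natural place to expect a positive answer.

For the exponential weights (EW) dynamic with a constant step size, the smallest such games are well understood. Palaiopanos, Panageas and Piliouras [2] found cycles and chaos at large step sizes in congestion games with two players and two actions. Their examples require the players to start from exactly the same mixed strategy. They asked whether irregular trajectories can arise from generic initializations, perhaps in larger games [2, Section 6]. Chotibut et al. [3] then proved that, in these two-action games, any initial difference between the players leads to convergence.

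Wang et al. [1] treated all symmetric $2\times2$ games. Their theorem restricts the step size in only two cases, and in those cases a large step size can spoil convergence only on a null set of initializations (Appendix D). They single out the extension to more actions as their main open question.

Every symmetric $2\times2$ game has the same EW dynamic as a symmetric game of identical interest. One might therefore hope that EW converges almost everywhere, at every step size, in all symmetric games of identical interest. We show that a third action is enough to defeat this hope.

**Our contributions.**

- Section 3 constructs, for every sufficiently large step size, symmetric identical-interest $3\times3$ games with attracting cycles, and others with chaos on an open set. The cycles survive small changes to either player's payoffs or step size. The chaotic games form a non-null set. Both kinds of attractor consist of identical strategy pairs, and they attract players who start differently.
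- Section 4 transfers the examples to two-player congestion games with linear costs. This answers the question of [2] when "generic" means almost everywhere on an open set, or with probability close to one. It also shows that, among symmetric identical-interest games, two players with two actions is the only format with almost-everywhere convergence at every step size.

Section 5 discusses related work. The proofs are in the appendices.

## 2. Preliminaries

**Symmetric games of identical interest.** Two players choose from the same finite set of actions. If they choose $i$ and $j$, both receive $A_{ij}$, where $A=A^\top$. Mixed strategies $p,q$ give the payoff $p^\top Aq$. Their *Nash gap* is
$$\max\Big\{\max_i (Aq)_i,\ \max_i(Ap)_i\Big\}-p^\top Aq .$$
It vanishes exactly at Nash equilibria.

**The dynamic.** From fully mixed strategies $p^{(0)},q^{(0)}$, EW with step size $\eta>0$ updates
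$$p_i^{(t+1)}\propto p_i^{(t)}\exp\big(\eta (Aq^{(t)})_i\big),\qquad q_i^{(t+1)}\propto q_i^{(t)}\exp\big(\eta (Ap^{(t)})_i\big).$$
The *diagonal* $\{p=q\}$ is invariant. A trajectory *synchronizes* if $\|p^{(t)}-q^{(t)}\|\to0$ exponentially fast. A periodic orbit is an *attracting cycle* if the derivative of its return map, in the joint state space of the players, has spectral radius below one. Such a cycle attracts an open set of initializations.

**Definition 1.** EW is *chaotic on* a nonempty open set $O$ of strategy pairs if it has an ergodic invariant probability measure $\nu$ of positive entropy, supported on a compact set of fully mixed pairs, such that
$$\frac1T\sum_{t<T}\delta_{(p^{(t)},q^{(t)})}\longrightarrow\nu\quad\text{weakly}$$
for Lebesgue-almost every initialization in $O$.

Such a trajectory converges neither to a point nor to a cycle.

**The base game.** We label three actions $0,1,2$ and describe a strategy by its log-odds
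$$z=(\xi,\zeta)=\big(\log(p_1/p_0),\ \log(p_2/p_0)\big).$$
Our $3\times3$ examples are small perturbations of
$$A^*=\begin{pmatrix}0&-4&15\\-4&-4&23\\15&23&-30\end{pmatrix}.$$

Table 1 gives a formal orbit of this game for $\eta=\infty$, on which both players use $\bar p_t$ and have log-odds $\eta\bar z_t$. Each $\bar p_t$ is supported on the largest coordinates of $(0,\bar z_t)$. The increment $\bar z_{t+1}-\bar z_t$ is the payoff advantage of actions 1 and 2 over action 0 against $\bar p_t$.

| $t$ | $\bar z_t$ | $\bar p_t$ | increment | Nash gap | payoff |
|---|---|---|---|---|---|
| 0 | $(-8,0)$ | $(0,0,1)$ | $(8,-45)$ | $53$ | $-30$ |
| 1 | $(0,-45)$ | $(0,1,0)$ | $(0,27)$ | $27$ | $-4$ |
| 2 | $(0,-18)$ | $(\frac34,\frac14,0)$ | $(-3,18)$ | $75/4$ | $-7/4$ |
| 3 | $(-3,0)$ | $(\frac34,0,\frac14)$ | $(-1,0)$ | $0$ | $15/4$ |
| 4 | $(-4,0)$ | $(1,0,0)$ | $(-4,15)$ | $15$ | $0$ |
| 5 | $(-8,15)$ | $(0,0,1)$ | $(8,-45)$ | $53$ | $-30$ |
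| 6 | $(0,-30)$ | $(1,0,0)$ | $(-4,15)$ | $15$ | $0$ |
| 7 | $(-4,-15)$ | $(1,0,0)$ | $(-4,15)$ | $15$ | $0$ |

*Table 1. The limiting orbit of period eight.*

## 3. Last-iterate Non-convergence of Exponential Weights

### 3.1 Main result: cycles and chaos on open sets

We begin with cycles, which occur on an open set of games.

**Theorem 1 (Part I).** *Fix $\varepsilon>0$ and an integer $k\ge1$. For every sufficiently large $\eta$, there is a symmetric matrix $A$ with $\|A-A^*\|<\varepsilon$ for which EW has an attracting cycle of least period $8k$ on the diagonal. An attracting cycle of this period persists under all sufficiently small, separate perturbations of the two players' payoff matrices and step sizes.*

Other perturbations of $A^*$ give chaos.

**Theorem 1 (Part II).** *Fix $\varepsilon>0$. For every sufficiently large $\eta$, the symmetric matrices within $\varepsilon$ of $A^*$ that have the following property do not form a Lebesgue-null set. There is an open set $O$ of strategy pairs, meeting the diagonal, such that:*

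1. *Every trajectory starting in $O$ synchronizes.*
2. *EW is chaotic on $O$.*
3. *On every trajectory starting in $O$, any eight consecutive rounds include seven with Nash gap above $14$ and have average payoff below $-7$. Each player could instead guarantee a payoff above $3$.*

The set $O$ that we construct is small. With more actions, the same behavior can be made typical.

**Theorem 1 (Part III).** *Fix $A$ and $\eta$ as in Part II. There is $c>0$ such that, for every sufficiently large $n$, duplicating the actions of $A$ gives a symmetric identical-interest $n\times n$ game with the following property. Draw the two initial strategies independently and uniformly from the simplex. With probability at least $1-e^{-cn}$, the total masses on the three classes of duplicates form a trajectory that starts in $O$ and equidistributes according to the measure $\nu$ of Part II.*

This probability is less than one, because the strict equilibrium $(1,2)$ of $A$ also attracts an open set.

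**Reconciliation with the two-action theorem.** Near the diagonal, split a perturbation of the players' log-odds into its average and its difference. With two actions, a round multiplies these by $1+\lambda$ and $1-\lambda$, respectively. The game fixes the sign of $\lambda$, so one of the two components can never contract.

In $A^*$, the action pairs $\{0,1\}$ and $\{0,2\}$ give opposite signs. The orbit in Table 1 alternates between near-ties of these two pairs. This allows both components to be controlled over a full period.

### 3.2 Proof sketch of Theorem 1

All three parts follow from one approximation result.

**Proposition 1.** *Let $\Omega\subset\mathbb C^2$ be a ball centered at the origin. For all large $\eta$ and all $(\tau,\delta)\in\Omega$, there are a symmetric matrix $A_\eta(\tau,\delta)$ and affine coordinates $(X,Y,U,V)$ on pairs of log-odds with the following properties.*

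1. *Both depend holomorphically on $(\tau,\delta)$ and are real for real parameters. The diagonal is $\{U=V=0\}$, and $A_\eta\to A^*$ uniformly as $\eta\to\infty$.*
2. *Let $E$ be real and symmetric with $\|E\|\le e^{-\eta}$. In these coordinates, the map given by eight rounds of EW in the game $A_\eta+E$ converges to*
$$(X,Y,U,V)\longmapsto(\tau X-\delta Y+X^2,\ X,\ 0,\ 0).\tag{1}$$
*The convergence is uniform in $E$. It holds on compact sets, with all derivatives in $(\tau,\delta,X,Y,U,V)$.*
3. *Uniformly on the same sets, each player's strategy in round $t\in\{0,\dots,7\}$ tends to $\bar p_t$, and her log-odds divided by $\eta$ tend to $\bar z_t$.*

The first two coordinates of (1) are the Hénon family, centered at a fixed point. The last two say that the difference between the players is almost erased every eight rounds.

To prove the proposition, we use the six ties in Table 1. In rounds 2 and 3 the players mix, and the derivative of the update has size of order $\eta$. In rounds 0, 1, 4 and 6, we adjust four payoff parameters so that the runner-up has probability of order $1/\eta$. Each of these four rounds is then almost singular, either for the average or for the difference.

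The four parameters let us prescribe the trace and determinant of the return derivative, both along and across the diagonal. We choose $(\tau,\delta)$ along it and $(0,0)$ across it. After rescaling, the only surviving nonlinearity is the quadratic term from round 4.

## 4. Applications to congestion games and to more players

**Congestion games.** In a cost game, EW is applied to the negatives of the costs.

**Corollary 1.** *Each identical-interest game in Theorem 1 has the same EW dynamic as a two-player atomic congestion game with player-specific strategy sets, in which every resource costs a positive constant times its load.*

*Proof.* Choose $M>\max_{ij}A_{ij}$ and create a resource $e_{ij}$ with cost coefficient $w_{ij}=M-A_{ij}$. Choose $M'$ larger than every row sum of $w$. Strategy $i$ of player 1 uses all resources in row $i$, together with a private resource of coefficient $M'-\sum_jw_{ij}$. Define player 2's strategies in the same way from the columns.

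At the profile $(i,j)$, only $e_{ij}$ is shared, so each player pays $M'+M-A_{ij}$. The additive constant does not affect EW. ∎

**More players.** An $N$-player game is symmetric and of identical interest if the players share one payoff function that is invariant under permuting them. Each player runs EW on her expected payoffs against the others.

**Theorem 2.** *Let $N,n\ge2$. The following statement holds if and only if $N=n=2$: in every symmetric identical-interest game with $N$ players and $n$ actions, and for every common step size, EW converges from Lebesgue-almost every initialization.*

The difficult case is two players with three actions, which is Theorem 1. Appendix D gives the other cases.

## 5. Related work

**Two actions.** The closest results are [1–3]. The cycles and Li–Yorke chaos of [2] lie on the diagonal. Chotibut et al. show that the diagonal repels in those games, and that trajectories off it converge [3, Theorem 4.1 and Corollary 4.7]. The analysis of anti-coordination games in [1, Lemma 2] likewise rests on the fact that the gap between the players' log-odds never shrinks. Theorem 1 shows that with three actions the diagonal can instead contain an attractor of the full dynamic.

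**Other forms of chaos.** Chaos is known in non-atomic congestion games [4], and Bielawski et al. [5] study natural invariant measures in that setting. There a whole population shares one mixed strategy, so stability against differences between players does not arise. Cheung and Piliouras [6] obtain Lyapunov chaos from volume expansion in zero-sum and related games. Andrade, Frongillo and Piliouras [7] approximate general dynamics by continuous-time learning in matrix games, without requiring identical interests. Piliouras et al. [8] study chaos in a mirrored polymatrix game, and report that asymmetric initializations leave the chaotic set in simulations. We know of no earlier proof that EW is chaotic on an open set in an atomic potential game.

**Small step sizes.** Positive results for potential games at small step sizes include [9, 10]. Our examples lie outside that regime.

**Techniques.** Rescaling a return map to a quadratic or Hénon map is a classical method for studying homoclinic tangencies [12, 15]. We use the theory of Hénon-like attractors [11–14] as a cited result. Separating stability along and across a synchronized state is also standard [17], and Lemma 2 below is an elementary case of invariant foliation theory [16]. The new ingredients are the game, the orbit in Table 1, and the simultaneous control of both components in Proposition 1.

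## 6. Discussion

The almost-everywhere convergence of EW at arbitrary step sizes is special to the smallest symmetric games. It fails after adding one action or one player, even with identical interests.

Our examples are existence results. The threshold on $\eta$ and the constant $c$ are not explicit, the $3\times3$ games are finely tuned to $\eta$, and Part III uses exact duplicates. Three questions remain:

- What is the smallest step size, for normalized payoffs, at which a symmetric identical-interest $3\times3$ game has an attracting cycle?
- Can one fixed such game fail on an open set for all large step sizes?
- Can the probability of failure approach one with a bounded number of actions?

## References

[1] G. Wang, K. Acharya, L. Lakshmikanthan, J. Ziani, V. Muthukumar. Last-iterate convergence for symmetric, general-sum, $2\times2$ games under the exponential weights dynamic. arXiv:2502.08063.

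[2] G. Palaiopanos, I. Panageas, G. Piliouras. Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos. NeurIPS 2017. arXiv:1703.01138.

[3] T. Chotibut, F. Falniowski, M. Misiurewicz, G. Piliouras. Family of chaotic maps from game theory. arXiv:1807.06831.

[4] T. Chotibut, F. Falniowski, M. Misiurewicz, G. Piliouras. The route to chaos in routing games: when is price of anarchy too optimistic? arXiv:1906.02486.

[5] J. Bielawski, T. Chotibut, F. Falniowski, M. Misiurewicz, G. Piliouras. Natural invariant measures for chaotic game dynamics: finding order in chaos. arXiv:2607.21805.

[6] Y. K. Cheung, G. Piliouras. Vortices instead of equilibria in minmax optimization. COLT 2019. arXiv:1905.08396.

[7] G. Andrade, R. Frongillo, G. Piliouras. Learning in matrix games can be arbitrarily complex. COLT 2021.

[8] G. Piliouras, I. Gemp, S. Liu, L. Marris. Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752.

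[9] R. Kleinberg, G. Piliouras, É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. STOC 2009.

[10] I. Anagnostides, I. Panageas, G. Farina, T. Sandholm. On last-iterate convergence beyond zero-sum games. ICML 2022.

[11] M. Benedicks, L. Carleson. The dynamics of the Hénon map. *Ann. of Math.* 133 (1991).

[12] L. Mora, M. Viana. Abundance of strange attractors. *Acta Math.* 171 (1993).

[13] M. Benedicks, L.-S. Young. Sinai–Bowen–Ruelle measures for certain Hénon maps. *Invent. Math.* 112 (1993).

[14] M. Benedicks, M. Viana. Solution of the basin problem for Hénon-like attractors. *Invent. Math.* 143 (2001).

[15] J. Palis, F. Takens. *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations.* Cambridge University Press, 1993.

[16] M. Hirsch, C. Pugh, M. Shub. *Invariant Manifolds.* Springer, 1977.

[17] H. Fujisaka, T. Yamada. Stability theory of synchronized motion in coupled-oscillator systems. *Prog. Theor. Phys.* 69 (1983).

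[18] W. de Melo, S. van Strien. *One-Dimensional Dynamics.* Springer, 1993.

[19] H. L. Smith. *Monotone Dynamical Systems.* AMS, 1995.

## Appendix A. Notation and preliminaries for proofs

Put $\sigma(s)=e^s/(1+e^s)$ and $P(\xi,\zeta)=(e^\xi,e^\zeta)/(1+e^\xi+e^\zeta)$. For $i,j\in\{1,2\}$, let
$$r_i=A_{i0}-A_{00},\qquad B_{ij}=A_{ij}-A_{i0}-A_{0j}+A_{00}.$$
In the players' log-odds $z,z'$, EW is the map
$$(z,z')\longmapsto\big(z+\eta(r+BP(z')),\ z'+\eta(r+BP(z))\big).\tag{2}$$

We look for $A_\eta$ among symmetric matrices with $A_{00}=0$ and
$$B=\begin{pmatrix}\alpha&\beta\\\beta&-60\end{pmatrix}.$$
Such a matrix is determined by $(r_1,r_2,\alpha,\beta)$. The values $(-4,15,4,12)$ give $A^*$.

**The simplified dynamic.** Call rounds $1,2,6$ the *$\xi$-rounds* and rounds $0,3,4$ the *$\zeta$-rounds*. The named coordinate is the *active* one. The simplified dynamic replaces $P$ in round $t$ by
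$$P_t(\xi,\zeta)=\begin{cases}(\sigma(\xi),0)&t=1,2,6,\\(0,\sigma(\zeta))&t=0,3,4,\\(0,1)&t=5,\\(0,0)&t=7.\end{cases}$$
Section B.5 shows that this changes the map by an exponentially small amount. Set $g_t=\alpha$ in $\xi$-rounds and $g_t=60$ in $\zeta$-rounds.

**Two families of matrices.** Let $\kappa=\beta^2/(60\alpha)$, which equals $3/5$ for $A^*$. Define
$$T(a)=\begin{pmatrix}a&0\\a-1&1\end{pmatrix},\qquad S(a)=\begin{pmatrix}1&\kappa(1-a)\\0&a\end{pmatrix}.$$
They satisfy $T(a)T(a')=T(aa')$ and $S(a)S(a')=S(aa')$.

Throughout Appendix B, variables may be complex, and estimates are uniform for $(\tau,\delta)\in\Omega$.

## Appendix B. Proof of Proposition 1

### B.1 Choosing the game

The unknown is
$$v=(r_1,r_2,\alpha,\beta,\pi_2,\pi_3,m_+,m_-),$$
in a small, fixed complex neighborhood of
$$v^*=\big(-4,\,15,\,4,\,12,\,\tfrac14,\,\tfrac14,\,\tfrac{13}3,\,\tfrac{13}3\big).$$
Define, in order,
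$$\begin{aligned}
&\lambda_2=\eta\alpha\pi_2(1-\pi_2),&&\lambda_3=60\eta\pi_3(1-\pi_3),\\
&\lambda_1=1+\frac{m_-}{\lambda_2-1},&&\lambda_4=1+\frac{m_+}{\lambda_3-1},\\
&L_+=(1+\lambda_1)(1+\lambda_2),&&L_-=(1+\lambda_3)(1+\lambda_4),\\
&\lambda_0=1-\frac{\delta}{2m_+L_+},&&\lambda_6=1.
\end{aligned}$$
Then $\lambda_2,\lambda_3,L_\pm$ have modulus $\Theta(\eta)$, and the other $\lambda_t$ are $1+O(1/\eta)$. Also,
$$(1-\lambda_1)(1-\lambda_2)=m_-,\qquad(1-\lambda_3)(1-\lambda_4)=m_+.\tag{3}$$

For $t=2,3$, let $s_t=\sigma^{-1}(\pi_t)$. For $t=0,1,4,6$, let
$$s_t=\pm\operatorname{arcosh}\Big(\frac{\eta g_t}{2\lambda_t}-1\Big),\qquad\pi_t=\sigma(s_t),$$
with the plus sign for $t=0,1$ and the minus sign for $t=4,6$. Since $\sigma'(s)=1/(2+2\cosh s)$, all six rounds satisfy
$$\eta g_t\sigma'(s_t)=\lambda_t.\tag{4}$$
Moreover, $s_t=O(\log\eta)$, while $\pi_0,\pi_1\to1$ and $\pi_4,\pi_6\to0$.

Finally, put
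$$M_+=T(2)S(m_+)T(L_+)S(1-\lambda_0),\qquad M_-=T(0)S(L_-)T(m_-)S(1+\lambda_0).$$
By construction, $\det M_+=\delta$ and the first row of $M_-$ is zero.

**Lemma 1.** *For large $\eta$, there is a choice $v=v_\eta(\tau,\delta)$, holomorphic, real for real parameters, and converging uniformly to $v^*$, such that:*

- *The simplified dynamic has a diagonal orbit $\hat z_0,\dots,\hat z_8=\hat z_0$ whose active coordinates are the $s_t$, and $\hat z_t/\eta\to\bar z_t$.*
- *$\operatorname{tr}M_+=\tau$ and $\operatorname{tr}M_-=0$.*

*Proof.* Sum the increments of $\xi$ between consecutive $\xi$-rounds, and those of $\zeta$ between consecutive $\zeta$-rounds. The required orbit exists exactly when
$$\begin{aligned}
r_1+\alpha\pi_1&=(s_2-s_1)/\eta,\\
4r_1+\alpha\pi_2+\beta(\pi_3+\pi_4+1)&=(s_6-s_2)/\eta,\\
3r_1+\alpha\pi_6+\beta\pi_0&=(s_1-s_6)/\eta,\\
3r_2+\beta(\pi_1+\pi_2)-60\pi_0&=(s_3-s_0)/\eta,\\
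r_2-60\pi_3&=(s_4-s_3)/\eta,\\
4r_2+\beta\pi_6-60(\pi_4+1)&=(s_0-s_4)/\eta.
\end{aligned}$$
Add the equations $(\operatorname{tr}M_+-\tau)/L_+=0$ and $\operatorname{tr}M_-/L_-=0$. Write the resulting holomorphic system as $\Psi_\eta(v)=0$.

The first six equations converge uniformly to
$$\begin{aligned}
&r_1+\alpha=0,&&4r_1+\alpha\pi_2+\beta(\pi_3+1)=0,&&3r_1+\beta=0,\\
&3r_2+\beta(1+\pi_2)=60,&&r_2=60\pi_3,&&4r_2=60.
\end{aligned}\tag{5}$$
These hold at $v^*$. To check nondegeneracy in the first six unknowns, consider a vector in the kernel of their linearization.

- The last two equations give $dr_2=d\pi_3=0$.
- The first and third give $d\alpha=-dr_1$ and $d\beta=-3\,dr_1$.
- The second becomes $(4-\frac14-\frac{15}4)\,dr_1+4\,d\pi_2=0$, so $d\pi_2=0$.
- The fourth then gives $d\beta=0$.

Thus the vector is zero.

For the trace equations, note that as $L\to\infty$,
$$T(L)/L\to\binom11(1,0),\qquad S(L)/L\to\binom{-\kappa}1(0,1).$$
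Their left sides therefore converge uniformly to
$$\begin{aligned}
(1,0)\,S(0)T(2)S(m_+)\binom11&=(1+\kappa)(2+\kappa-\kappa m_+),\\
(0,1)\,T(m_-)S(2)T(0)\binom{-\kappa}1&=(1+\kappa)(2+\kappa-\kappa m_-).
\end{aligned}$$
At $\kappa=3/5$, these have simple zeros at $m_\pm=13/3$. Since (5) does not involve $m_\pm$, the full limiting system has an invertible Jacobian $J$ at its zero $v^*$.

By Cauchy's estimates, the derivatives of $\Psi_\eta$ also converge. Hence $v\mapsto v-J^{-1}\Psi_\eta(v)$ is a contraction of any sufficiently small closed ball about $v^*$, once $\eta$ is large. Its fixed point is holomorphic in $(\tau,\delta)$, is real for real parameters, and tends uniformly to $v^*$.

Finally, $s_t/\eta\to0$, and the increments divided by $\eta$ tend to those in Table 1. Thus $\hat z_t/\eta\to\bar z_t$. ∎

This defines $A_\eta$.

### B.2 Coordinates near the orbit

Write a player's log-odds in round $t$ as $\hat z_t+(x,(\beta/\alpha)y)$. The simplified dynamic acts on her deviation $(x,y)$ as follows.

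- A $\xi$-round adds $(1,1)\,h_t(u)$, where $u$ is the opponent's $x$ and
$$h_t(u)=\eta\alpha\big[\sigma(s_t+u)-\sigma(s_t)\big].$$
- A $\zeta$-round adds $(\kappa,-1)\,h_t(u)$, where $u$ is the opponent's $y$ and
$$h_t(u)=60\eta\frac\alpha\beta\Big[\sigma\Big(s_t+\frac\beta\alpha u\Big)-\sigma(s_t)\Big].$$
- Rounds 5 and 7 leave it unchanged.

The ratios $\sigma''/\sigma'$ and $\sigma'''/\sigma'$ are polynomials in $\sigma$, so they are bounded near the real axis. Together with (4), this gives, for small $u$,
$$h_t'(u)=\lambda_t(1+O(|u|)),\qquad h_t''(u)=O(|\lambda_t|),\qquad h_4(u)=\lambda_4u+c_4u^2+O(|u|^3),\tag{6}$$
where $c_4=\frac{\beta}{2\alpha}\lambda_4(1-2\pi_4)\to\frac32$.

From now on, write the two players' deviations as $(x_t,y_t)\pm(\tilde x_t,\tilde y_t)$. Put
$$C=\kappa(1+\kappa)c_4L_+(1-\lambda_3)^2,\qquad\text{so that }|C|=\Theta(\eta^3).$$
The coordinates of Proposition 1 are
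$$X=CL_+(x_0+\kappa\lambda_0y_0),\quad Y=\tfrac12C\kappa y_0,\quad U=\eta^{23/2}\tilde x_0,\quad V=\eta^{10}\tilde y_0.\tag{7}$$
We let them range over a fixed bounded set.

The initial deviations are then $O(\eta^{-3})$. Rounds 2 and 3 have Lipschitz constant $O(\eta)$, and the other rounds have Lipschitz constant $O(1)$. All deviations therefore remain $O(1/\eta)$ for eight rounds, so (6) applies.

### B.3 Along the diagonal

Suppose $U=V=0$. The linear part of a $\xi$-round is $T(1+\lambda_t)$, and that of a $\zeta$-round is $S(1-\lambda_t)$. By (3), the linear part of the return map is $M_+$. We estimate the remainders $h_t(u)-\lambda_tu$ in order.

**Round 0.** The argument is $y_0=O(\eta^{-3})$, so the remainder is $O(\eta^{-6})$. Since $1-\lambda_0=O(1/\eta)$,
$$x_1=\frac X{CL_+}+O(\eta^{-6}),\qquad y_1=O(\eta^{-4}).$$

**Rounds 1 and 2.** The arguments are $O(\eta^{-4})$, so the remainders are $O(\eta^{-8})$ and $O(\eta^{-7})$. The first three remainders contribute $O(\eta^{-5})$ in total to $(x_3,y_3)$. These two rounds preserve $y-x$, which gives
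$$x_3=X/C+O(\eta^{-5}),\qquad y_3=X/C+O(\eta^{-4}).\tag{8}$$

**Round 3.** The argument is $O(\eta^{-3})$, so the remainder is $O(\eta^{-5})$. Hence
$$y_4=(1-\lambda_3)X/C+O(\eta^{-3})=O(\eta^{-2}).$$

**Round 4.** The remainder is
$$\rho=c_4(1-\lambda_3)^2X^2/C^2+O(\eta^{-5})=O(\eta^{-4}).$$
The linear parts of rounds 3 and 4 multiply to the bounded matrix $S(m_+)$. Therefore $(x_5,y_5)=O(\eta^{-3})$.

**Round 6.** The argument is $O(\eta^{-3})$, so the remainder is $O(\eta^{-6})$.

The linear maps from times 3, 4 and 5 to time 8 are $T(2)S(m_+)$, $T(2)S(1-\lambda_4)$ and $T(2)$. All three are bounded. Since $T(2)(\kappa,-1)^\top=(2\kappa,\kappa-1)^\top$, we obtain
$$\binom{x_8}{y_8}=M_+\binom{x_0}{y_0}+\binom{2\kappa}{\kappa-1}\rho+O(\eta^{-5}).\tag{9}$$

Now express (9) in the coordinates (7). Its last two terms contribute $O(1/\eta)$ to the new $Y$. To the new $X$ they contribute
$$CL_+\big(2\kappa+\kappa\lambda_0(\kappa-1)\big)\rho+O(1/\eta)=X^2+O(1/\eta),$$
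by the choice of $C$.

Let $H$ be the matrix of $M_+$ in the coordinates $(X,Y)$. Estimate (8) also holds for the linearized dynamic. The second coordinate of $T(2)S(m_+)(1,1)^\top$ is $1+\kappa+(1-\kappa)m_+$, which tends to $10/3$, while $\kappa/2\to3/10$. Hence $(H_{21},H_{22})\to(1,0)$.

The trace and determinant of $H$ are exactly $\tau$ and $\delta$, so
$$H_{11}=\tau-H_{22}\to\tau,\qquad H_{12}=\frac{H_{11}H_{22}-\delta}{H_{21}}\to-\delta.$$
Thus the diagonal return map converges uniformly to $(\tau X-\delta Y+X^2,X)$.

### B.4 Across the diagonal

Now allow any bounded $U,V$. The differences $(\tilde x_t,\tilde y_t)$ start at $O(\eta^{-10})$ and remain $O(\eta^{-8})$.

In a round with arguments $u\pm\tilde u$, the average is updated using
$$\tfrac12\big[h_t(u+\tilde u)+h_t(u-\tilde u)\big]=h_t(u)+O(\eta^{-15}).$$
The averages therefore agree with the trajectory of Section B.3 up to $O(\eta^{-13})$. The limits of the new $X$ and $Y$ are unchanged, as are the bounds on the arguments.

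The difference is updated using
$$\tfrac12\big[h_t(u-\tilde u)-h_t(u+\tilde u)\big]=-\tilde\lambda_t\tilde u,\qquad\tilde\lambda_t=\lambda_t\big(1+O(|u|+|\tilde u|)\big).$$
It is thus multiplied by $T(1-\tilde\lambda_t)$ in a $\xi$-round and by $S(1+\tilde\lambda_t)$ in a $\zeta$-round. The bounds on the arguments in Section B.3 give
$$\begin{aligned}
1+\tilde\lambda_0&=1+\lambda_0+O(\eta^{-3}),&(1-\tilde\lambda_1)(1-\tilde\lambda_2)&=m_-+O(\eta^{-3}),\\
1-\tilde\lambda_6&=O(\eta^{-3}),&(1+\tilde\lambda_3)(1+\tilde\lambda_4)&=L_-+O(\eta^{-1}).
\end{aligned}$$

Only the factor $S(L_-)$ of $M_-$ is unbounded, and it is $O(\eta)$. So the product $\tilde M$ over eight rounds equals $M_-+O(1/\eta)$, and its first row is $O(\eta^{-2})$. The matrix $M_-$ has zero first row and zero trace, so its lower right entry also vanishes. Consequently,
$$\tilde M=\begin{pmatrix}O(\eta^{-2})&O(\eta^{-2})\\O(\eta)&O(\eta^{-1})\end{pmatrix}.$$

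Passing to $(U,V)$ multiplies the upper right entry by $\eta^{3/2}$ and divides the lower left entry by $\eta^{3/2}$. Every entry becomes $O(\eta^{-1/2})$. The simplified return map therefore converges uniformly to (1).

### B.5 The true dynamic

Consider a complex ball of small, fixed radius about $\hat z_t$. In a $\xi$- or $\zeta$-round, the active coordinate has small imaginary part, and the other coordinate has real part at most $-(3-o(1))\eta$. In rounds 5 and 7, one of the three exponents in $P$ exceeds the others in real part by at least $(4-o(1))\eta$. Hence $P-P_t=O(e^{-2\eta})$ on this ball.

Restoring $P$ and adding $E$ to the game therefore changes each round by $O(\eta e^{-\eta})$. Each round is $O(\eta)$-Lipschitz. By induction, the true trajectory stays in these balls and differs from the simplified one by $O(\eta^8e^{-\eta})$. The scale factors in (7) are polynomial in $\eta$, so this error still tends to zero after rescaling.

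The true return map is holomorphic in $(\tau,\delta,X,Y,U,V)$ and converges uniformly on bounded sets. Cauchy's estimates give convergence of all derivatives on compact subsets. Item 3 follows from Lemma 1, because all deviations are $O(1/\eta)$. ∎

## Appendix C. Proof of Theorem 1

### C.1 Attracting cycles

The real quadratic family $x\mapsto x^2+\omega$, with $\omega\in[-2,0]$, contains a map whose critical point has least period $k$ [18]. Choose a real $\tau$ with $\tau/2-\tau^2/4=\omega$, and take $\delta=0$. The translation $x=X+\tau/2$ conjugates $\tau X+X^2$ to this map.

The map (1) then has an orbit of least period $k$ whose return derivative is nilpotent. By Proposition 1 and the implicit function theorem, eight rounds of EW have a nearby attracting orbit of least period $k$, for all large $\eta$. The same argument applies within the diagonal, so local uniqueness places the orbit there.

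The points $\bar z_t$ are distinct. By item 3 of the proposition, the least period under EW is therefore $8k$. Persistence under perturbations follows from another application of the implicit function theorem. This proves Part I. ∎

### C.2 Chaos on an open set

We use the following form of the theorem on Hénon-like attractors. The attractors are due to Benedicks–Carleson [11] and Mora–Viana [12], their Sinai–Ruelle–Bowen measures to Benedicks–Young [13], and the almost-everywhere statement to Benedicks–Viana [14].

**Known result.** *Let $h_{a,b}(x,y)=(1-ax^2+by,x)$, and fix a sufficiently small $b>0$. There is $R>0$ with the following property. Suppose that a smooth family $f_a$ is sufficiently close to $h_{a,b}$, in the $C^\infty$ topology on $(a,x,y)\in[1,3]\times[-R,R]^2$. Then, for a set of $a$ of positive Lebesgue measure, there are an ergodic $f_a$-invariant probability measure $\mu$ of positive entropy and a nonempty open set $O_0$ such that:*

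- *Every orbit starting in $O_0$ stays in $[-R,R]^2$.*
- *Almost every orbit starting in $O_0$ equidistributes according to $\mu$.*

After scaling $y$ by $\sqrt b$, such a family is Hénon-like in the sense of [12, 14]. In particular, it is $O(\sqrt b)$-close to $(1-ax^2,0)$, and its Jacobian determinant has modulus comparable to $b$ and bounded logarithmic derivative.

This result concerns the diagonal, which is a null set in our state space. The next lemma transfers it to a four-dimensional neighborhood.

**Lemma 2.** *For every $L\ge1$ there is $\epsilon\in(0,1)$ with the following property. Let $D$ be the closed unit disc, and let $F=(Z,W):\mathbb R^2\times D\to\mathbb R^2\times D$ be $C^2$. Suppose that:*

- *$W(u,0)=0$, and $f=Z(\cdot,0)$ is a diffeomorphism of $\mathbb R^2$.*
- *The first and second derivatives of $F$ and $f^{-1}$ are bounded by $L$.*
- *The first and second derivatives of $W$ are bounded by $\epsilon$.*

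*Then there is a $C^1$ map $\Pi:\mathbb R^2\times D\to\mathbb R^2$ with $\Pi\circ F=f\circ\Pi$ and $|\Pi(u,w)-u|=O(|w|)$, uniformly in $u$.*

*Proof.* Write $(u_j,w_j)=F^j(u,w)$. Then $|w_j|\le\epsilon^j|w|$ and $\|Du_j\|\le L^j$. Since $\|D_uW(u,w)\|\le\epsilon|w|$, we have
$$\|Dw_{j+1}\|\le\epsilon\|Dw_j\|+\epsilon^{j+1}L^j,$$
and hence $\|Dw_j\|\le(j+1)(\epsilon L)^j$.

Set $\Pi_j=f^{-j}(u_j)$ and $\Phi_j=f^{-(j+1)}\circ Z$. By the chain rule, the first two derivatives of $\Phi_j$ are bounded by $K^{j+1}$, for some $K=K(L)\ge1$. Moreover,
$$\Pi_{j+1}-\Pi_j=\Phi_j(u_j,w_j)-\Phi_j(u_j,0).$$
This difference has size at most $K^{j+1}\epsilon^j|w|$. Its derivative has norm at most
$$K^{j+1}\big(|w_j|\,\|Du_j\|+\|Dw_j\|\big)\le K^{j+1}(j+2)(\epsilon L)^j.$$

For $\epsilon=1/(2KL)$, both bounds are summable. So $\Pi_j$ converges in $C^1$ to a map $\Pi$ with $|\Pi(u,w)-u|\le2K|w|$. The identity $\Pi_j\circ F=f\circ\Pi_{j+1}$ passes to the limit. ∎

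*Proof of Part II.* Fix $b$ and $R$ as in the known result. For $a\in[1,3]$, let $x_*$ be the positive root of $ax^2+(1-b)x=1$. Set
$$\tau=-2ax_*,\qquad\delta=-b,\qquad u=(x_*-X/a,\ x_*-Y/a),\qquad w=(U,V).$$
The map (1) becomes $(u,w)\mapsto(h_{a,b}(u),0)$.

Let $F$ denote eight rounds of EW in these coordinates. By Proposition 1, for all large $\eta$ and every admissible $E$, the known result applies to the restriction $f_a$ of $F$ to the diagonal. Fix one of the resulting values of $a$.

To apply Lemma 2, modify $F$ outside $[-R-1,R+1]^2\times D$. Multiply the term $1-ax^2$ by a fixed smooth cutoff in $x$, and multiply the small remainder $F-(h_{a,b},0)$ by a fixed smooth cutoff in $u$. The modified Hénon map is a global diffeomorphism, and it and its inverse have bounded first and second derivatives. For large $\eta$, the modified $F$ therefore satisfies Lemma 2, uniformly in $a$ and $E$.

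Choose $u_0\in O_0$. Since $\Pi(u,0)=u$, the map $\Pi$ is a submersion on a small neighborhood $O$ of $(u_0,0)$, with $\Pi(O)\subset O_0$. For a point of $O$, Lemma 2 gives
$$|w_j|\le\epsilon^j|w|,\qquad\big|u_j-f_a^j(\Pi(u,w))\big|=O(\epsilon^j|w|).\tag{10}$$
After shrinking $O$, these orbits stay in the region where $F$ was not modified. They are therefore true EW orbits, sampled every eight rounds. The first bound in (10) proves synchronization.

Preimages of null sets under a $C^1$ submersion are null. By (10), almost every $F$-orbit from $O$ equidistributes according to $\mu$, viewed as a measure on the diagonal. If $G$ is one round of EW, the full trajectory equidistributes according to
$$\nu=\frac18\sum_{t=0}^7G^t_*\mu.$$
This measure is $G$-ergodic because $\mu$ is $G^8$-ergodic. It has positive entropy because $\mu$ does. Its support is compact in log-odds coordinates. This proves item 2.

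By item 3 of Proposition 1, every trajectory from $O$ follows Table 1 with an error that tends to zero as $\eta\to\infty$. Seven of the gaps in the table are at least $15$, and the average payoff is $-31/4$. In contrast, the strategy $(18,5,9)/32$ earns $115/32>3$ against every action of $A^*$. This proves item 3.

It remains to show that the games with these properties do not form a null set. Suppose that they lay in a Borel null set $\mathcal N$ of symmetric matrices. For each $a$, almost every $E$ satisfies $A_\eta(\tau(a),-b)+E\notin\mathcal N$. By Fubini's theorem, for almost every $E$ this holds for almost every $a$. But every admissible $E$ has a positive-measure set of suitable $a$, which is a contradiction. ∎

### C.3 Duplicating actions

Choose a diagonal point $(p^\circ,p^\circ)\in O$. Replace action $i$ by $n_i$ identical copies, where $\sum_in_i=n$ and $|n_i-np_i^\circ|\le1$. EW multiplies all copies of an action by the same factor. The class masses therefore follow the dynamic of $A$ exactly, with the same payoffs and Nash gaps.

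A uniform point of the simplex is a normalized vector of $n$ independent standard exponential variables. Its class masses have a Dirichlet density. Chernoff's bound shows that they lie in any fixed neighborhood of $p^\circ$, except with probability exponentially small in $n$.

The two players' class masses thus start in $O$ with probability at least $1-e^{-cn}$, for some $c>0$ and all large $n$. Since they have a joint density, they almost surely avoid the exceptional null set of Part II. ∎

## Appendix D. Proof of Theorem 2

### D.1 Two players and two actions

If the players are indifferent everywhere, EW is stationary. Otherwise, [1, Theorem 1] gives almost-everywhere convergence at every step size, except in games with two strict symmetric equilibria. We handle that case by a standard monotonicity argument (compare [19]).

Measure the players' log-odds from the mixed equilibrium. The update is
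$$(u,v)\longmapsto(u+g(v),\ v+g(u)),$$
where $g$ is smooth and bounded, $g(0)=0$ and $g'>0$. If $uv\ge0$ at some time, both coordinates are monotone from then on, and the strategies converge.

Call an orbit *exceptional* if $uv<0$ at all times. An exceptional orbit is bounded, because $|u+g(v)|\le\max\{|u|,\sup|g|\}$, and likewise for $v$.

Suppose that two exceptional orbits start at $(u_0,v_0)$ and $(u_0',v_0)$, with $u_0'>u_0$. Both coordinate differences are nonnegative and nondecreasing. The second grows by at least $(u'_0-u_0)\min g'>0$ per round, where the minimum is over a compact interval containing the coordinates of both orbits. This contradicts boundedness.

The exceptional initializations thus form a Borel set that meets each horizontal line at most once. By Fubini's theorem, this set is null.

### D.2 All other formats

Duplicating actions preserves non-convergence on a nonempty open set. By Part I of Theorem 1, it remains to treat $N\ge3$ players with two actions. Take $\eta=1$.

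Let the common payoff be $\phi(j)$ when $j$ players choose action 1. If all her opponents choose action 1 with probability $p$, a player's advantage from that action is
$$Q(p)=\sum_{j=0}^{N-1}\binom{N-1}{j}p^j(1-p)^{N-1-j}\big(\phi(j+1)-\phi(j)\big).$$
The Bernstein polynomials form a basis, so every quadratic $Q$ arises from some $\phi$.

Write $\ell(p)=\log((1-p)/p)$, and choose $p\in(0,\frac12)$ with
$$\frac1{p(1-p)}=4(N-1)+\frac{4\ell(p)}{1/2-p}.\tag{11}$$
A solution exists because the left side is larger near $0$ and smaller near $\frac12$.

A quadratic can match prescribed values and derivatives at two points exactly when the secant slope is the average of the two derivatives. By (11), we may therefore choose $Q$ with
$$Q(p)=\ell(p),\quad Q(\tfrac12)=-\ell(p),\quad Q'(p)=-\frac1{p(1-p)},\quad Q'(\tfrac12)=4(N-1).$$
Identical players then alternate between the probabilities $p$ and $\frac12$.

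At a common probability $s$, the derivative in log-odds has ones on its diagonal and $Q'(s)s(1-s)/(N-1)$ elsewhere. It acts on the all-ones vector by the factor $1+Q'(s)s(1-s)$, and on the orthogonal complement by the factor $1-Q'(s)s(1-s)/(N-1)$.

The first factor vanishes at $s=p$, and the second at $s=\frac12$. The derivative over two rounds is therefore zero, so the cycle attracts an open set. ∎
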